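# A root-exponential law for the signal-to-noise ratio of saturating analogue neural networks with a linear readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate a noisy analogue neural network can be made when its connections and nonlinearities are chosen freely. The neurons have a bounded range. Their outputs suffer Gaussian additive and multiplicative noise, each either local or common to a layer, and the local additive noise is nonzero. The input, the weighted sums and the linear readout are noise-free, and connections may skip layers and carry any real weight. We prove that the largest signal-to-noise ratio of $M$ such neurons is $\exp[(1+o(1))\sqrt{\kappa M}]$, and we give a formula for $\kappa$. Averaging reaches only order $\sqrt M$, while exponential growth is impossible. For $N$ layers of width $I$, the optimal exponent is asymptotic to $\sqrt{K_IN}$ whenever $N/K_I\to\infty$. The layer strength $K_I$ grows linearly in $I$, unless correlated multiplicative noise is present, in which case it grows logarithmically. The optimum is attained by an explicit network that transmits a scalar. For every fixed nonconstant ReLU network, reaching root-mean-square error $\varepsilon$ takes $\Theta(\ln^2(1/\varepsilon))$ noisy neurons.

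> **Analogue hardware is usually made more precise by averaging copies of a signal, so that each further decimal digit costs a hundred times more neurons. A network can do much better if later neurons measure and cancel the errors of earlier ones. We find the exact asymptotic limit of every such strategy for saturating neurons with noisy outputs and an ideal linear readout. The number of neurons needed is quadratic in the number of digits. Among the four usual kinds of hardware noise, only fluctuations of a common gain change the way in which width helps.**

## I. Introduction

A physical neural network has no digital stage that restores its signals. Its accuracy is therefore limited by the signal-to-noise ratio (SNR) of its output. Semenova *et al.* [1] introduced a model with four experimentally motivated noise sources and computed this ratio for linear neurons with positive weights. They found that connections average out local noise, whereas correlated noise and the noise of the first and last layers persist. Their remedy was to duplicate the input neuron and to use a noise-free readout. They left nonlinear neurons as the main open task.

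Later work analysed given nonlinear and trained networks [2, 3]. Two further remedies were introduced in Ref. [4]. Ghost neurons subtract correlated additive noise, and pools of $m$ neurons improve the SNR by $\sqrt m$ against local noise. These results evaluate particular designs. They do not say how far the best design could go.

Cancelling errors is known to beat averaging. The idea underlies Black's feedforward amplifier [5] and the feedback codes of Elias [6] and of Schalkwijk and Kailath [7]. These codes reach an exponential SNR with a linear receiver, but they use unbounded amplitudes. Beta-encoders reach exponential accuracy with imperfect comparators, but their output symbols are noise-free [8]. In balanced neural networks, negative feedback gives power laws better than averaging [9, 10].

The closest rigorous construction we know comes from stochastic optimization. On sharp problems, geometrically decreasing steps reach accuracy $\varepsilon$ with failure probability $\delta$ in roughly $\ln(1/\varepsilon)\ln(1/\delta)$ steps [11]. This already suggests that order $\ln^2(1/\varepsilon)$ neurons suffice. In the other direction, the only general limit we know of is the channel capacity bound, which allows $\ln\mathrm{SNR}$ to grow linearly with the number of neurons.

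Here we close this gap, including the leading constant, for all four noise sources of Ref. [1]. The main new result is an upper bound valid for every topology and every bounded activation function. We match it with an explicit network, and we evaluate the effect of correlated noise on the optimum. Our tools include the standard exponential change of measure [12]. The weights of the optimal network have the tapered form known from root-exponential rational approximation [13].

## II. Networks of noisy saturating neurons

### A. Neurons and noise sources

A network has layers $n=1,\dots,N$ of widths $I_n$, and $M=\sum_nI_n$ neurons in total. The internal state $x_{n,i}$ of a neuron is an affine function of the noise-free input $u$ and of the outputs of all earlier layers. Its noiseless output is

$$y'_{n,i}=f_{n,i}(x_{n,i})\in[-1,1],$$

where the activation $f_{n,i}$ is any measurable function. Following Ref. [1], the emitted signal is

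$$y_{n,i}=G_{n,i}\,y'_{n,i}+\zeta_{n,i},\tag{1}$$

with

$$G_{n,i}=(1+\sqrt\mu\,\xi^U_{Mn,i})(1+\sqrt\tau\,\xi^C_{Mn}),\qquad \zeta_{n,i}=\sigma\,\xi^U_{An,i}+\sqrt\chi\,\xi^C_{An}.$$

All $\xi$ are independent standard Gaussian variables. In terms of the intensities of uncorrelated ($U$) and correlated ($C$), additive ($A$) and multiplicative ($M$) noise,

$$\sigma^2=2D^U_A,\qquad \chi=2D^C_A,\qquad \mu=2D^U_M,\qquad \tau=2D^C_M .$$

We assume $\sigma>0$ throughout. The intensities are fixed and need not be small. Constants $C$ depend only on them and may change from line to line. Subscripts show any further dependence.

### B. Readout and signal-to-noise ratio

The output is a noise-free linear combination

$$y=\sum_{n=1}^N\mathbf a_n\cdot\mathbf y_n,\qquad A=\sum_n\|\mathbf a_n\|_1>0 .$$

For a fixed input we have $|Ey|\le A$, and hence

$$\mathrm{SNR}(u)=\frac{|Ey|}{\sqrt{\mathrm{Var}\,y}}\le\frac{A}{\sqrt{\mathrm{Var}\,y}}.\tag{2}$$

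Our main upper bounds concern the right-hand side, so they do not depend on the task. Subtracting the zero-input response, as in Ref. [1], costs at most a factor of two.

A recurrent network is included by treating each time step as a layer. The readout can then be any linear filter of its past states.

### C. Strength of a layer

Let $\mathbf y(\mathbf c)$ be the noisy output of one layer whose noiseless output is $\mathbf c\in[-1,1]^I$. For readout weights $\mathbf a\in\mathbb R^I$ and $\theta\ge0$, define

$$\lambda_{\mathbf a}(\theta)=\min_{\mathbf c\in[-1,1]^I}\ln E\,e^{\theta\,\mathbf a\cdot\mathbf y(\mathbf c)},\qquad K(\mathbf a)=\int_0^\infty[-\lambda_{\mathbf a}(\theta)]_+\,\frac{d\theta}{\theta},\tag{3}$$

where $[t]_+=\max(t,0)$. We call $K(\mathbf a)$ the strength of the layer. It does not change when $\mathbf a$ is rescaled. The best strength at width $I$ and the best strength per neuron are

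$$K_I=\sup_{\mathbf a\in\mathbb R^I}K(\mathbf a),\qquad \kappa=\sup_{I\ge1}\frac{K_I}{I}.\tag{4}$$

Both are positive and finite (Appendices A and B). For purely additive noise, $\kappa=1/\sigma^2$.

## III. The optimal signal-to-noise ratio

**Theorem 1.** *In the model of Sec. II, let $I$ and $N$ vary so that $N/K_I\to\infty$.*

*(i) Uniformly over all networks with $N$ layers of width at most $I$, and over all inputs,*

$$\ln\frac{A}{\sqrt{\mathrm{Var}\,y}}\le(1+o(1))\sqrt{K_IN}.$$

*(ii) There are such networks with a scalar input for which*

$$\sup_{|u|\le1}\sqrt{E(y-u)^2}\le\exp\!\big[-(1-o(1))\sqrt{K_IN}\big].$$

The networks in (ii) attain the bound (i) on the SNR at every fixed input $0<|u|\le1$. If only the number of neurons is prescribed, the result takes the following form.

**Corollary.** *Both statements hold for networks of at most $M$ neurons as $M\to\infty$, with $\kappa M$ in place of $K_IN$. Thus*

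$$\mathrm{SNR}_{\max}(M)=\exp\!\big[(1+o(1))\sqrt{\kappa M}\big].\tag{5}$$

The proofs are in Appendices C and D. Informally, the square root arises as follows. To reach mean-square error $e^{-2L}$, an error of size $e^{-s}$ may survive only with probability $e^{-2(L-s)}$. A layer with small readout weights saturates before it can remove such an error. A layer with large weights adds too much noise of its own. The protection that a layer provides at this scale is measured by $[-\lambda_{\mathbf a}(e^s)]_+$. Integrating over all scales gives

$$\sum_nK(\mathbf a_n)\gtrsim\int_0^L2(L-s)\,ds=L^2 .$$

In the optimal network, each layer receives the amplified difference between $u$ and the readout accumulated so far. Its readout weights are approximately proportional to $\exp\sqrt{K_I(N-n)}$. For purely additive noise, all its neurons are comparators.

## IV. Correlated and uncorrelated noise

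### A. Impact of width

For $v>0$ and $w\ge0$, put

$$\kappa_0(v,w)=\begin{cases}\dfrac1{v+w},&w\le v,\\[2mm]\dfrac{2+\ln(w/v)}{4w},&w\ge v.\end{cases}\tag{6}$$

**Theorem 2.**

*(i) If $\tau=0$, then $K_I\le I\kappa_0(\sigma^2,\mu)$, with equality for even $I$. In particular, $\kappa=\kappa_0(\sigma^2,\mu)$.*

*(ii) If $\tau>0$, then $K_I\le\kappa_0(\sigma^2/I,\tau)$, with equality for even $I$ when $\mu=0$. For every $\mu$, as $I\to\infty$,*

$$K_I=\frac{2+\ln(\tau I/\sigma^2)}{4\tau}+O\!\Big(\frac{\ln I}{I}\Big).$$

The proof is in Appendix B. Correlated additive noise appears in neither formula. It is removed by readout weights of zero sum, as with ghost neurons [4], except that here every neuron also carries signal.

Correlated multiplicative noise changes the law. If $D^C_M>0$, $I\to\infty$ and $\ln I=o(N)$, Theorems 1 and 2 give

$$\ln\mathrm{SNR}_{\max}=(1+o(1))\sqrt{\frac{N\ln I}{8D^C_M}}.\tag{7}$$

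The other three intensities have disappeared. In this regime, doubling the number of correct digits requires four times the depth, or the fourth power of the width. This identifies the part of the correlated-noise obstacle of Ref. [1] that no nonlinearity or topology can remove.

### B. Impact of depth

Some condition on the depth is necessary in Theorem 1. For $\tau>0$ and any widths,

$$1+\mathrm{SNR}^2\le(1+1/\tau)^N.\tag{8}$$

To see this, fix a real $t$ and form $Ey-ty$ by subtracting one layer at a time. Let $d$ be the current remainder, and let $S$ be the conditional mean of the next contribution. The conditional mean square of the next remainder is at least

$$(d-S)^2+\tau S^2\ge\frac{\tau}{1+\tau}\,d^2 .$$

Hence $E(Ey-ty)^2\ge(Ey)^2(1+1/\tau)^{-N}$. The minimum of the left side over $t$ is $(Ey)^2/(1+\mathrm{SNR}^2)$, which proves Eq. (8).

## V. Nonlinear tasks

The quadratic cost of precision also holds for computation.

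**Theorem 3.** *Let $F:[-1,1]^d\to\mathbb R$ be a fixed nonconstant function computed by a finite noiseless ReLU network. Let $M_F(\varepsilon)$ be the least number of neurons, in the model of Sec. II, for which $E(y-F(u))^2\le\varepsilon^2$ at every input. As $\varepsilon\to0$,*

$$\frac{1-o(1)}{\kappa}\ln^2\frac1\varepsilon\le M_F(\varepsilon)\le C_F\ln^2\frac1\varepsilon .$$

*The upper bound uses only comparators.*

The proof is in Appendix E. No noise intensity is too large for the construction. We do not determine the leading constant for a general $F$.

## VI. Requirements for noise mitigation

The optimal network reads from many layers and uses negative and large weights. The following bounds show why.

**Proposition 1.**

*(a) If the readout uses only one layer, of width $I$, then $\mathrm{SNR}\le(\sigma^2/I+\tau)^{-1/2}$.*

*(b) If the noise is purely additive, all weights (including the readout) are nonnegative, and all activations are nondecreasing, then $\mathrm{SNR}\le(\sigma^2/M+\chi/N)^{-1/2}$.*

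*(c) Suppose that all activations are 1-Lipschitz and that the weights on the scalar input have modulus at most $W$. Then $\sup_{|u|\le1}\sqrt{E(y-u)^2}\ge\delta/4$, where*

$$\delta=\min\Big\{1,\ \frac{\sigma}{W\sqrt{(1+\mu)(1+\tau)M}}\Big\}.$$

*Proof.* (a) Conditioning on the earlier layers gives $\mathrm{Var}\,y\ge\sigma^2\|\mathbf a\|_2^2+\tau E(\mathbf a\cdot\mathbf y')^2$. Both $I\|\mathbf a\|_2^2$ and $E(\mathbf a\cdot\mathbf y')^2$ are at least $(Ey)^2$.

(b) The sums $\sum_n\mathbf a_n\cdot\mathbf y'_n$ and $\sum_n\mathbf a_n\cdot\boldsymbol\zeta_n$ are nondecreasing functions of independent variables. Their covariance is therefore nonnegative [14]. So $\mathrm{Var}\,y$ is at least the variance of the second sum, which is at least $A^2(\sigma^2/M+\chi/N)$.

(c) Compare the inputs $0$ and $\delta$. Given the gains, the correlated additive noise and the earlier outputs, each neuron is Gaussian with variance $\sigma^2$. Its two means differ by at most $|G_{n,i}|W\delta$. By the chain rule, the relative entropy of the two output laws is at most $1/2$. By Pinsker's inequality, so is their total variation distance. For one of the two inputs, the error is therefore at least $\delta/2$ with probability at least $1/4$. ∎

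By (a), a readout of the last layer cannot improve on the order $\sqrt M$, whatever the nonlinearity. By (c), any design that attains Eq. (5) in transmission needs root-exponentially large gains.

## VII. Conclusion

For saturating neurons with noisy outputs and an ideal linear readout, an SNR of $e^L$ requires asymptotically $L^2/\kappa$ neurons. This number suffices to transmit a scalar. In the deep regime, the noise and the width affect the optimal exponent only through the layer strength. A common gain fluctuation reduces that strength from linear to logarithmic in the width.

The results are asymptotic. For noise as weak as that measured in Ref. [1], the corrections should be expected to dominate at practical precisions. The construction also relies on exact weights and noise-free summation, and it is not protected against noise that enters before the activation. Extending the law to such noise, and finding the constant for nonlinear tasks, remain open.

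## Appendix A: Properties of a single layer

Fix $\mathbf a\in\mathbb R^I\setminus\{0\}$ and write $\lambda=\lambda_{\mathbf a}$. Put

$$v=\mathrm{Var}(\mathbf a\cdot\boldsymbol\zeta)=\sigma^2\|\mathbf a\|_2^2+\chi\Big(\sum_ia_i\Big)^2,\qquad\Psi(\mathbf s)=\ln E\,e^{\mathbf s\cdot\mathbf G}.$$

Then

$$\lambda(\theta)=\psi(\theta)+\tfrac12v\theta^2,\qquad\psi(\theta)=\min_{|s_i|\le\theta|a_i|}\Psi(\mathbf s).\tag{A1}$$

Let $S=\sum_is_i$. For $\tau=0$, we have $\Psi=S+\mu\|\mathbf s\|_2^2/2$. For $\tau>0$, put $\rho=\sqrt{\tau\mu}\,\|\mathbf s\|_2$. Gaussian integration gives

$$\Psi(\mathbf s)=-\frac12\ln(1-\rho^2)+\frac{(1+\tau S)^2}{2\tau(1-\rho^2)}-\frac1{2\tau}\tag{A2}$$

if $\rho<1$, and $\Psi=\infty$ otherwise.

The function $\Psi$ is convex and lower semicontinuous, with $\Psi(\mathbf s)\ge S$. Thus the minimum in Eq. (A1) exists, $\psi$ is convex and nonincreasing, and

$$-\theta\|\mathbf a\|_1\le\psi(\theta)\le0.\tag{A3}$$

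We choose a minimizer that depends continuously on $\theta$. If $\mu>0$, it is unique by strict convexity. If $\mu=0$, only $S$ matters, and we take $s_i$ proportional to $|a_i|$.

**Lemma 1.** *Let $\|\mathbf a\|_1=1$ and $K=K(\mathbf a)$. There is $\theta_c>0$, depending only on the intensities, such that $\lambda(\theta)\le-\theta/2$ on $[0,\theta_c]$. The function $h(\theta)=-\lambda(\theta)/\theta$ is continuous, strictly decreasing and at most 1. It has a zero $\theta_*\in[\theta_c,2I/\sigma^2]$. For $0\le\theta\le\theta_*$,*

$$\tfrac12v\theta(\theta_*-\theta)\le-\lambda(\theta)\le K,\qquad K\ge\max\{\theta_c/2,\ v\theta_*^2/4\}.\tag{A4}$$

*Proof.* Take $c_i=-\mathrm{sgn}\,a_i$. Convexity of the exponential gives

$$e^{\lambda(\theta)}\le E\,e^{\theta(\zeta_1-G_1)}=e^{-\theta+O(\theta^2)},$$

uniformly in $I$ and $\mathbf a$. This proves the first claim. The properties of $h$ and $\theta_*$ follow from Eqs. (A1) and (A3), the convexity of $\psi$, and $v\ge\sigma^2/I$.

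Convexity also gives $\psi(\theta)\le(\theta/\theta_*)\psi(\theta_*)=-v\theta\theta_*/2$, which is the first inequality in Eq. (A4). Since $K=\int_0^{\theta_*}h$ and $h$ decreases, $K\ge\theta h(\theta)=-\lambda(\theta)$. Integrating the two lower bounds on $h$ gives the last inequality. ∎

Next fix any $\theta>0$ and its minimizer $\mathbf s$. Define

$$X^\pm=\mathbf s\cdot\mathbf G\pm\theta\,\mathbf a\cdot\boldsymbol\zeta,\qquad\Gamma(t)=\ln E\,e^{tX^\pm}=\Psi(t\mathbf s)+\tfrac12t^2v\theta^2 .$$

Thus $\Gamma(1)=\lambda(\theta)$. Let $Q^\pm$ be the law of the layer's noise that has density $R^\pm=e^{X^\pm-\lambda(\theta)}$ with respect to the true law. These laws do not depend on the signal in the layer.

**Lemma 2.** *The function $\lambda$ is continuously differentiable on $(0,\infty)$. Put $H=\theta\lambda'(\theta)-\lambda(\theta)$. There are $\eta_0>0$ and $C$, depending only on the intensities, such that:*

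*(a) $\pm E_{Q^\pm}[\mathbf a\cdot\mathbf y(\mathbf c)]\ge\lambda'(\theta)$ for every $\mathbf c\in[-1,1]^I$;*

*(b) $v\theta^2/2\le H\le v\theta^2-\lambda(\theta)$;*

*(c) $E(R^\pm)^{1+\eta}\le e^{\eta(1+C\eta)H}$ for $0<\eta\le\eta_0$;*

*(d) $\Gamma(-1)\le CH-\lambda(\theta)$.*

*Proof.* Suppose $\tau>0$. Since $\Psi(\mathbf s)\le0$, Eq. (A2) implies $1-\rho^2\ge e^{-1/\tau}$. Differentiation gives

$$\frac{d^2}{dt^2}\Psi(t\mathbf s)=\sum_\pm\Big[\frac{\rho^2}{2(1\mp\rho t)^2}+\frac{(\rho\pm\tau S)^2}{2\tau(1\mp\rho t)^3}\Big].$$

For a suitable $\eta_0$, the factors $1\mp\rho t$ lie between two positive constants whenever $|t|\le1+\eta_0$. On this interval, therefore,

$$\max\Gamma''\le C\min\Gamma''.\tag{A5}$$

For $\tau=0$, $\Gamma''$ is constant and the same bound holds.

For $t>0$, the vector $t\mathbf s$ is admissible at $t\theta$. Hence $\lambda(t\theta)\le\Gamma(t)$, with equality at $t=1$. A convex function touched from above by a smooth function is differentiable at the point of contact. An everywhere differentiable convex function has a continuous derivative. With $\bar{\mathbf G}=\nabla\Psi(\mathbf s)=E_{Q^\pm}\mathbf G$, we obtain

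$$\theta\lambda'(\theta)=\Gamma'(1)=\mathbf s\cdot\bar{\mathbf G}+v\theta^2 .$$

Minimality gives $\mathbf s'\cdot\bar{\mathbf G}\ge\mathbf s\cdot\bar{\mathbf G}$ for every admissible $\mathbf s'$. Also $E_{Q^\pm}[\mathbf a\cdot\boldsymbol\zeta]=\pm v\theta$. Taking $s_i'=\pm\theta a_ic_i$ proves (a). Taking $\mathbf s'=0$ proves the upper bound in (b).

Finally,

$$H=\Gamma'(1)-\Gamma(1)=\int_0^1t\,\Gamma''(t)\,dt.$$

This gives the lower bound in (b) and, by Eq. (A5), $\Gamma''\le CH$ for $|t|\le1+\eta_0$. Taylor's formula now yields

$$\Gamma(1+\eta)-(1+\eta)\Gamma(1)\le\eta H+C\eta^2H,\qquad\Gamma(-1)+\Gamma(1)\le CH .$$

These are (c) and (d). ∎

## Appendix B: Evaluation of the layer strength

Define

$$\ell_{v,w}(\theta)=\min_{0\le t\le\theta}\big(-t+\tfrac12wt^2\big)+\tfrac12v\theta^2 .$$

This equals $-\theta+(v+w)\theta^2/2$ for $\theta\le1/w$, and $-1/(2w)+v\theta^2/2$ beyond that point. Direct integration gives

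$$\int_0^\infty[-\ell_{v,w}(\theta)]_+\,\frac{d\theta}\theta=\kappa_0(v,w).$$

*Proof of Theorem 2.* (i) For $\tau=0$, Eq. (A1) gives $\lambda_{\mathbf a}(\theta)\ge\sum_i\ell_{\sigma^2,\mu}(\theta|a_i|)$. Hence $K(\mathbf a)\le I\kappa_0(\sigma^2,\mu)$. Equality holds when the weights have equal modulus and zero sum.

(ii) Normalize $\|\mathbf a\|_1=1$. Equation (A2) gives $\Psi\ge S+\tau S^2/2$. Since $|S|\le\theta$ and $v\ge\sigma^2/I$, we get $\lambda_{\mathbf a}\ge\ell_{\sigma^2/I,\tau}$. This proves the upper bound.

For even $I$, choose $a_i=\pm1/I$ with zero sum, so that $v=\sigma^2/I$. Take $s_i=-t/I$ with $0\le t\le\min(\theta,1/\tau)$. Then $\rho^2=\tau\mu t^2/I$, which is at most $1/2$ if $I\ge2\mu/\tau$. Equation (A2) gives

$$\Psi(\mathbf s)\le-t+\tfrac12\tau t^2+(1+1/\tau)\rho^2=-t+\tfrac12\tau't^2,\qquad\tau'=\tau+\frac{2(1+\tau)\mu}{I}.$$

The minimizer in $\ell_{\sigma^2/I,\tau'}$ lies in the permitted range of $t$. Therefore $K_I\ge\kappa_0(\sigma^2/I,\tau')$. This proves both remaining claims for even $I$. The expansion for odd $I$ follows because $K_I$ is nondecreasing in $I$. ∎

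Together with Lemma 1, this shows that for all intensities

$$\ln(2I)\le CK_I.\tag{B1}$$

## Appendix C: Upper bound for arbitrary networks

**Proposition 2.** *Let each $\mathbf y'_n\in[-1,1]^{I_n}$ be any measurable function of the noise in earlier layers. For every $\eta>0$,*

$$\ln\frac A{\sqrt{\mathrm{Var}\,y}}\le(1+\eta)\Big(\sum_nK(\mathbf a_n)\Big)^{1/2}+C_\eta\Big(\max_nK(\mathbf a_n)+\ln2M\Big).$$

*Proof.* We may take $\eta$ small and normalize $A=1$. Write $\mathrm{Var}\,y=e^{-2L}$ and $\lambda_n=\lambda_{\mathbf a_n}$, and put

$$B=\max_nK(\mathbf a_n),\qquad J(\theta)=\sum_n[-\lambda_n(\theta)]_+,\qquad\theta_0=1+4M/\sigma^2 .$$

If $L\le\ln\theta_0$, there is nothing to prove. Otherwise we bound $J(\theta)$ from below at each $\theta\in[\theta_0,e^L]$. Layers with $\mathbf a_n=0$ have $\lambda_n=0$, and their noise law is left unchanged.

*Step 1: choice of a starting layer.* Convexity and Eq. (A3) give

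$$\sum_n\theta\lambda_n'(\theta)\ge\sum_n\lambda_n(\theta)\ge\frac{\sigma^2\theta^2}{2M}-\theta\ge1 .$$

Let $m$ be the largest index with $\sum_{n\ge m}\theta\lambda_n'(\theta)\ge1$. Then

$$0<1-\sum_{n>m}\theta\lambda'_n(\theta)\le\theta\lambda'_m(\theta).$$

Set $\theta_n=\theta$ for $n>m$. The derivative $\lambda_m'$ is continuous and is negative near zero. We can therefore choose $\theta_m\in(0,\theta]$ such that

$$\theta\sum_{n\ge m}\lambda_n'(\theta_n)=1,\qquad\lambda_m'(\theta_m)>0.\tag{C1}$$

By Lemma 1, $-\lambda_m(\theta_m)\le B$. It follows that

$$H:=\sum_{n\ge m}\big[\theta_n\lambda_n'(\theta_n)-\lambda_n(\theta_n)\big]\le1+B+J(\theta).\tag{C2}$$

*Step 2: change of measure.* Fix a realization of the noise before layer $m$ for which the conditional variance of $y$ is at most $e^{-2L}$. All expectations below are conditional on it. Put

$$T=\theta\sum_{n\ge m}\mathbf a_n\cdot\mathbf y_n,\qquad Z=T-ET .$$

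Then $EZ^2\le\theta^2e^{-2L}\le1$.

Let $Q^\pm$ be the product, over $n\ge m$, of the laws in Lemma 2 with parameters $\theta_n$. Lemma 2(a) holds for every signal, so it applies conditionally on the past. Equation (C1) thus gives $E_{Q^+}T\ge1$ and $E_{Q^-}T\le-1$. For one of the two laws, with density $R$, we have

$$E[|Z|R]\ge1,\qquad (ER^{1+\eta})^{1/\eta}\le e^{(1+C\eta)H}.\tag{C3}$$

The second inequality is Lemma 2(c).

*Step 3: higher moments.* By Lemma 2(b) and Cauchy–Schwarz,

$$b:=\theta\sum_{n>m}\|\mathbf a_n\|_1\le C\sqrt{MH}.$$

Every neuron output has $L^q$ norm at most $C_q$. The triangle inequality for standard deviations gives

$$\sigma\theta\|\mathbf a_m\|_2\le\sqrt{\mathrm{Var}(\theta\,\mathbf a_m\cdot\mathbf y_m)}\le1+Cb .$$

Minkowski's inequality now yields, for $q\ge1$,

$$\|Z\|_{L^q}\le C_q\,\theta\sum_{n\ge m}\|\mathbf a_n\|_1\le C_qM(1+H).\tag{C4}$$

*Step 4: the bound at one scale.* Take $p=1+1/\eta$ and $q=(p-2+2\eta)/\eta$. Two applications of Hölder's inequality to Eq. (C3) give

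$$1\le E|Z|^p\,(ER^{1+\eta})^{1/\eta}\le(EZ^2)^{1-\eta}(E|Z|^q)^\eta\,e^{(1+C\eta)H}.$$

Taking logarithms and using Eq. (C4),

$$2(1-\eta)(L-\ln\theta)\le(1+C\eta)H+C_\eta\ln[2M(1+H)].$$

The term $C_\eta\ln(1+H)$ is at most $\eta H$ plus a constant depending on $\eta$. With Eq. (C2), we obtain

$$J(\theta)\ge2(1-C\eta)(L-\ln\theta)-B-C_\eta\ln2M .$$

*Step 5: integration over scales.* Integrate against $d\theta/\theta$ on $[\theta_0,e^L]$. With $L'=L-\ln\theta_0$,

$$\sum_nK(\mathbf a_n)\ge(1-C\eta)L'^2-(B+C_\eta\ln2M)L'.$$

Solving for $L'$ and renaming $\eta$ proves the proposition. ∎

*Proof of Theorem 1(i).* We have $K(\mathbf a_n)\le K_I$ and $M\le IN$. By Eq. (B1), the remainder in Proposition 2 is at most $C_\eta(K_I+\ln N)=o(\sqrt{K_IN})$. ∎

*Upper bound in the Corollary.* We always have $\sum_nK(\mathbf a_n)\le\kappa M$. If $\tau>0$, Theorem 2 gives $\max_nK(\mathbf a_n)\le C\ln2M$, and the claim follows.

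If $\tau=0$, condition on all the correlated additive noise. Its direct contribution to $y$ is then constant. Each neuron can be regarded as a separate layer in the model with $\chi=0$, where its strength is at most $\kappa_0(\sigma^2,\mu)=\kappa$. Proposition 2 bounds every conditional variance from below, and hence also $\mathrm{Var}\,y$. ∎

## Appendix D: A network that attains the bound

We prove Theorem 1(ii). Fix $0<\eta<1/4$, and choose $\mathbf a\in\mathbb R^I$ with $\|\mathbf a\|_1=1$ and $K=K(\mathbf a)\ge(1-\eta)K_I$. We write $\Pi$ for any factor bounded by $e^{C_\eta K}N^{C}$. Its logarithm is at most $o(\sqrt{KN})$.

*Step 1: the network.* Let $\vartheta$ be the inverse of $h$ on $(0,\theta_*]$, extended by zero for $x\ge h(0+)$. Put

$$\Phi(x)=\int_0^x\vartheta(t)\,dt .$$

This function is concave and nondecreasing, with $\Phi(x)\le\theta_*x$ and $\Phi(\infty)=K$. Set

$$\theta_\eta=\eta\theta_c/2,\qquad x_0=h(\theta_\eta)\in[\tfrac12,1],\qquad K'=\Phi(x_0).$$

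By Lemma 1, $K'\ge K-\theta_\eta\ge(1-\eta)K$. For $1\le n\le N+1$, define

$$\nu_n=N+1-n+\eta N,\qquad r_n=\tfrac12\sqrt{K'/\nu_n}.$$

The rates $r_n$ increase to $\bar r=r_{N+1}$, and $\bar r\to0$. Layer $n$ has readout weights $\alpha_n\mathbf a$, where

$$\alpha_1=1+\theta_*,\qquad\alpha_{n+1}=\frac{\alpha_n}{1+r_n}.$$

By Lemma 1 and Eq. (B1), $\alpha_1\le\Pi$. Using $\ln(1+r)\ge r-r^2/2$ and $N\bar r^2=K'/(4\eta)$, and comparing $\sum_j r_j$ with an integral, we get

$$\alpha_n\le\Pi\exp\big(\sqrt{K'\nu_n}-\sqrt{K'N}\big).\tag{D1}$$

Every neuron in layer $n$ receives the internal state

$$z_n=\frac1{\alpha_n}\Big(u-\sum_{j<n}\alpha_j\,\mathbf a\cdot\mathbf y_j\Big).$$

Given $z_n$, let $\theta=\vartheta(\min\{r_n|z_n|,x_0\})$, and let $\mathbf s$ be the minimizer in Eq. (A1). The activations are

$$y'_{n,i}=-\mathrm{sgn}(z_n)\,\frac{s_i}{\theta a_i}\in[-1,1].$$

We use $\mathrm{sgn}\,0=1$, and set $y'_{n,i}=0$ if $a_i=0$. With $Y=\mathrm{sgn}(z_n)\,\mathbf a\cdot\mathbf y_n$, we then have

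$$|z_{n+1}|=(1+r_n)\big||z_n|-Y\big|,\qquad E[e^{-t\theta Y}\mid\text{past}]=e^{\Gamma(t)}.$$

*Step 2: a potential that hardly grows.* Put $\omega=1/(1+\bar r)\ge1/2$ and

$$U_n=\exp\big[\omega\,\Phi(r_n|z_n|)/r_n\big].$$

Then $U_1\le e$. Suppose that $r_n|z_n|\le x_0$, and abbreviate $r=r_n$ and $z=z_n$. We have $\theta\in[\theta_\eta,\theta_*]$ and $\lambda(\theta)=-\theta r|z|$.

By concavity, $\Phi(rt)/r$ is nonincreasing in $r$, and $\Phi$ lies below its tangents. Hence

$$U_{n+1}\le U_n\exp\big[\omega\theta(|z_{n+1}|-|z|)\big].$$

If $Y\le|z|$, the increment $|z_{n+1}|-|z|$ equals $r|z|-(1+r)Y$. Since $\omega(1+r)\le1$, Jensen's inequality bounds this event's contribution to the conditional mean of $U_{n+1}/U_n$ by

$$e^{-\omega\lambda(\theta)+\omega(1+r)\lambda(\theta)}\le1 .$$

If $Y>|z|$, the increment is at most $(1+r)Y-2|z|$. Apply Jensen's inequality again, noting that $\Gamma(-1)\ge-\Gamma(1)\ge0$. Adding the two contributions,

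$$E[U_{n+1}\mid\text{past}]\le U_n\big(1+e^{\Gamma(-1)-\theta|z|}\big).\tag{D2}$$

Lemma 2(b) and (d) give $\Gamma(-1)\le C(v\theta^2+|\lambda(\theta)|)$. There are two cases.

*Case $\theta\le\theta_*/2$.* Equation (A4) gives $v\theta^2\le2|\lambda(\theta)|$. Concavity of $-\lambda$ gives $|\lambda(\theta)|\ge|\lambda(\theta_\eta)|/2\ge\theta_\eta/4$. Once $\bar r$ is small enough in terms of $\eta$,

$$\Gamma(-1)-\theta|z|\le-|\lambda(\theta)|\,(1/\bar r-C)\le2\ln\bar r .$$

*Case $\theta>\theta_*/2$.* Equation (A4) gives $\Gamma(-1)\le CK$. Either $\Gamma(-1)-\theta|z|\le2\ln\bar r$ again, or

$$\theta_*|z|\le2\theta|z|\le CK+4\ln(1/\bar r).$$

In the latter event $U_n\le e^{\theta_*|z|}\le\Pi$, and the right side of Eq. (D2) is at most $\Pi$.

Thus, whenever $r_n|z_n|\le x_0$,

$$E[U_{n+1}\mid\text{past}]\le(1+\bar r^2)U_n+\Pi.\tag{D3}$$

*Step 3: probability of escape.* Let $n_*$ be the first $n\le N+1$ with $r_n|z_n|>x_0$, or infinity if there is none. Since $|z_1|\le1$, we have $n_*\ge2$.

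Equation (D3) and $(1+\bar r^2)^N\le\Pi$ imply $EU_{\min(n,n_*)}\le\Pi$. Moreover,

$$\frac{\omega K'}{r_n}\ge2\sqrt{K'\nu_n}-C_\eta K .$$

Markov's inequality gives $P(n_*=n)\le\Pi e^{-2\sqrt{K'\nu_n}}$. With Eq. (D1),

$$\alpha_n^2\,P(n_*=n)\le\Pi\,e^{-2\sqrt{K'N}}.\tag{D4}$$

*Step 4: mean-square error.* If $n_*=\infty$, then

$$|u-y|\le\alpha_{N+1}/\bar r\le\Pi\,e^{-(1-\sqrt\eta)\sqrt{K'N}}.$$

If $n_*=n$, the error before layer $n-1$ is at most $\alpha_{n-1}/r_1$. Therefore

$$|u-y|\le2\alpha_nV,\qquad V=\frac1{r_1}+\sum_{j=1}^N|\mathbf a\cdot\mathbf y_j|,\qquad\|V\|_{L^{2/\eta}}\le C_\eta N .$$

Hölder's inequality, Eq. (D4) and $\alpha_n\le\Pi$ give

$$E\big[(u-y)^2;\,n_*=n\big]\le C_\eta N^2\alpha_n^2\,P(n_*=n)^{1-\eta}\le\Pi\,e^{-2(1-\eta)\sqrt{K'N}}.$$

Summing over $n$, we find, uniformly for $|u|\le1$,

$$E(u-y)^2\le\Pi\,e^{-2(1-\sqrt\eta)\sqrt{K'N}}.$$

Since $K'\ge(1-\eta)^2K_I$ and $\eta$ is arbitrary, Theorem 1(ii) follows. For the Corollary, fix $I$ with $K_I/I$ arbitrarily close to $\kappa$ and take $N=\lfloor M/I\rfloor$. ∎

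## Appendix E: Computing a ReLU network

We prove Theorem 3. Put $L=\ln(1/\varepsilon)$.

For the lower bound, choose an input with $F(u)\ne0$. At that input, $A\ge|F(u)|-\varepsilon$ and $\mathrm{Var}\,y\le\varepsilon^2$. Proposition 2 forces $M\to\infty$, and the Corollary gives $L-O(1)\le(1+o(1))\sqrt{\kappa M}$.

For the upper bound we use geometrically decreasing steps, as in Ref. [11]. Let $z$ be an affine function of the input and of earlier outputs, with $|z|\le R$. We approximate $z_+=\max(z,0)$ by a linear combination $x$ of new outputs. Start with $x=0$ and the error bound $\Delta=R$. Consider

$$D=\mathrm{sgn}(z-x)+\mathrm{sgn}(-x)+\mathrm{sgn}(1).$$

If $x\le z_+$, then $D\in\{1,3\}$. Otherwise $D=-1$.

Estimate each of the three terms by the average of $m$ comparators, placing every comparator in its own layer. Call the sum $\hat D$. Given the past, the comparator errors are independent and centred, with uniformly exponential tails. Bernstein's inequality [15, Theorem 2.8.1] gives

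$$P(|\hat D-D|>1/2)\le2e^{-m/C}.$$

Replace $x$ by $x+\Delta\hat D/4$. Outside the exceptional event, this step points towards $z_+$ and has length between $\Delta/8$ and $7\Delta/8$. We may therefore replace $\Delta$ by $7\Delta/8$. After $O(L)$ rounds, the error is at most $\varepsilon^2$. The coefficients in $x$ have total modulus at most $6R$.

Write $F=F_+-(-F)_+$, and apply this construction to each ReLU in turn. Choose $R$ larger by one than the modulus of every ideal internal state. The ideal network is fixed, so the errors at its ReLUs change all internal states and the output by $O(\varepsilon^2)$. The condition $|z|\le R$ is thus maintained for small $\varepsilon$.

Taking $m$ to be a sufficiently large multiple of $L$ makes the total failure probability at most $\varepsilon^6$. The readout has bounded total weight, so its fourth moment is bounded. By Cauchy–Schwarz, failures contribute $O(\varepsilon^3)$ to the mean-square error. That error is therefore at most $\varepsilon^2$ for small $\varepsilon$, and the network has $O(L^2)$ neurons. ∎
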